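# The Cost of Fusing the MutexQueue: Fetch-and-Store versus Fetch-and-Increment

Claude

*Autonomous unpublished manuscript*

## Abstract

Golab's MutexQueue, the object underlying several queue locks, uses one operation to enter the queue and another to test for its head. We determine the cost of merging the two. Our bounds concern the worst-case number of steps in deterministic wait-free implementations for $N$ processes that obey the object's access etiquette.

With fetch-and-store and registers, the merged object needs only $O(1)$ steps per operation and $O(N)$ words of $O(\log N)$ bits. With fetch-and-increment its complexity is $\Theta(\log N/\log\log N)$, even if compare-and-swap and unbounded words are available. With fetch-and-add on $w$-bit words, where $w\ge\log_2N+4$, it is $\Theta(\lceil\log N/\log w\rceil)$, and adding compare-and-swap or a fixed number of other commuting primitives does not help. Thus two primitives that implement the MutexQueue equally well are separated by its fused version. The same lower bounds apply to implementations of fetch-and-store itself.

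## 1 Introduction

In a queue lock, a process that leaves the critical section passes it to the next process in line. Golab [13] isolated the logic of such locks in an object called *MutexQueue*, which has three operations:

- `enqueue` appends the caller.
- `isHead` tells the caller whether it is first, and makes it *visible*.
- `dequeue` removes the head, and names its successor if that process is visible.

He gave two constant-step wait-free implementations. One uses fetch-and-increment (F&I) and follows T. Anderson's lock [5]. The other uses fetch-and-store (F&S) and follows Craig's [9].

This object has an anomaly: `dequeue` can report no successor although one exists. The anomaly disappears if `enqueue` and `isHead` are merged into one atomic operation. Golab considered the merger but set it aside as apparently too strong, having found no implementation from standard primitives with constantly many remote memory references (RMRs) [13, Section 5.1]. We call the merged object *FusedQueue*. We ask how much it costs, and whether the answer depends on the primitive.

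### 1.1 Time Complexity of the Fused Object

If operations may wait, it suffices to protect a sequential list with a constant-RMR lock. We therefore require wait-freedom, which both implementations in [13] provide, and we count all shared-memory steps. An upper bound on steps also bounds RMRs in the cache-coherent and distributed shared memory models.

The obstacle is a process that takes its place in line and stalls before recording its name there. Others may complete their entry behind it. The departing head must then name somebody, without waiting and without violating the order of non-overlapping arrivals. Many stalled processes may hide the few that it could name.

### 1.2 Contributions of This Paper

**Theorem 1.1.** *Consider deterministic wait-free implementations of the $N$-process FusedQueue that are linearizable for clients obeying the etiquette of Section 5.1. Words have $w\ge\log_2N+4$ bits and support reads and writes. The optimal worst-case number of steps per operation is as follows.*

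*(a) With F&S it is $O(1)$, and $O(N)$ words suffice.*

*(b) With F&I it is $\Theta(\log N/\log\log N)$. The lower bound holds even with compare-and-swap (CAS) and unbounded words.*

*(c) With fetch-and-add it is $\Theta(\lceil\log N/\log w\rceil)$. The lower bound holds even with CAS and any fixed number of commuting primitives, such as fetch-and-or, -and, -xor, -min and -max.*

Part (a) supplies the implementation that [13] did not find. Part (b) shows that the fused object is nevertheless harder than the MutexQueue: it cannot be built with a constant number of steps per operation from MutexQueues, registers and CAS. For F&I we also obtain a tight tradeoff between the costs of entering and leaving. Finally, the lower bounds in (b) and (c) transfer to deterministic wait-free implementations of F&S.

The upper bounds share one generic algorithm, which reduces FusedQueue to an unordered object that we call a *pool*. The algorithm exploits a feature of the etiquette: once the head names a process, nobody else may leave until that process has finished entering. A stalled process can therefore be made responsible for repairing the gap that it caused.

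## 2 Related Work

The MCS lock [19] handles a stalled successor by waiting for it. The locks analyzed in [13] avoid waiting, but may release the lock without learning who is next. The Reciprocating Lock of Dice and Kogan [11] uses a stack built with F&S to hand over to a named process in constant time, but gives up first-come first-served order. Our F&S pool is a stack of this kind, extended with arbitrary deletions and with Craig's node recycling [9]. The idea of grouping overlapping arrivals and serving them in any order comes from the baskets queue [16].

General wait-free queues are more expensive than the bound in Theorem 1.1(a). The single-dequeuer queue of Jayanti and Petrovic [18] takes $O(\log N)$ steps using LL/SC. Dhulipala, Kripner and Žužić [10] show that an unrestricted queue requires $\Theta(N)$ steps from registers and F&S.

Jayanti [17] proved that implementing F&I from F&S and LL/SC takes $\Omega(\log N)$ steps. In the other direction, Ellen and Woelfel [12] implement F&S from LL/SC in $O(\log N)$ steps. The logarithmic lower bound for mutual exclusion [6] says nothing once F&I is available. We know of no earlier super-constant step lower bound for F&S that allows F&I together with CAS. Our bound and Jayanti's together show that neither of F&S and F&I simulates the other wait-free in constant time.

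Our adversary follows the round structure of J. Anderson and Kim [4]. Chan and Woelfel [8] and Chan, Giakkoupis and Woelfel [7] extended that structure to strong primitives for *recoverable* mutual exclusion. They hide one process behind others that have the same effect on a word, and Lemma 8.2 is a relative of the process-hiding lemma of [7]. Their arguments use crashes to make processes forget, and they apply to F&S as well. We have no crashes, and our bound is false for F&S. We keep a reserve of stalled substitutes instead. The choice of a core in Lemma 8.2 is the spreadness argument familiar from work on sunflowers [3].

## 3 Road Map

Section 4 fixes the model. Section 5 defines FusedQueue and reduces it to pools. Sections 6 and 7 implement pools from F&I and F&S, which gives the upper bounds. Section 8 proves the lower bounds, and Section 9 concludes.

## 4 Model of Computation and Definitions

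**Steps.** There are $N\ge2$ deterministic asynchronous processes, with IDs $0,\dots,N-1$. A step applies one operation to one shared word. Every word can be read and written. Arithmetic on a $w$-bit word is modulo $2^w$. The cost of a procedure is the maximum number of steps in one call. Linearizability is defined as in [15].

**Commuting primitives.** A read-modify-write operation replaces the value $y$ of a word by $f(y)$ and returns $y$. A primitive is a set of such operations. It is *commuting* if their functions $f$ commute pairwise. Different commuting primitives need not commute with each other, and they may be applied to the same word.

**Races.** A process *wins* a word if it applies F&I, or F&S(1), to it and receives 0. If it receives anything else, it *loses* the word.

**Chains.** A *chain* is a word, initially 0, that each process *advances* at most once.

- With F&I, an advance receives a value $y$ and returns the pair $(y,y+1)$.
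- With F&S, process $p$ stores $p+1$, receives $y$, and returns $(y,p+1)$.

In both cases the word takes distinct values $x_0=0,x_1,x_2,\dots$ in $\{0,\dots,N\}$. We call these its *positions*. The $i$'th advance returns the *edge* $(x_{i-1},x_i)$.

**Pools.** A pool has procedures `insert`, `remove` and `pick`. Each process alternates `insert` and `remove`, starting with `insert`. Calls to `remove` and `pick` never overlap one another, whereas inserts may overlap anything.

A process is a *member* from the start of its `insert` to the start of its `remove`. A member whose `insert` has finished is *settled*. We require two properties.

- **(P1)** A `pick` returns either $\bot$ or a process that is a member when the call ends.
- **(P2)** A `pick` does not return $\bot$ if some process is settled when the call starts.

## 5 Generic Pool-Based Algorithm

### 5.1 The FusedQueue Type

The state of a FusedQueue is a sequence of distinct processes, initially empty. There are two operations.

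- `join` appends the caller, and returns `true` exactly when the sequence was empty.
- `leave` removes the caller from the head. It returns the ID of the new head, or $-1$ if there is none.

As with MutexQueue, clients must follow an *etiquette*. Each process alternates `join` and `leave`, starting with `join`. It may invoke `leave` only if its last `join` returned `true`, or if some `leave` has returned its ID since that `join` was invoked. The generic lock of [13] obeys these rules when its first two queue operations are replaced by `join`. We consider only histories that obey them.

### 5.2 Generic Implementation

Figure 1 shows the algorithm. *Phase* $h$ is the period during which $Gen=h$. Arrivals in phase $g$ form *generation* $g$, and they are normally served in phase $g+1$.

An arriving process reads the current position of its generation's chain and enters the pool attached to that position. Only then does it advance the chain. So if it stalls after advancing, its name is already available at an earlier position. A process that notices a change of phase also enters one or two *late* pools, which are served first in later phases.

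Departing processes merge their own edges. This divides the chain into *runs*, which are maximal intervals connected by merged edges. The *front run* is the one containing position 0. Each run keeps a list of processes picked from its pools. The sequential structure `Runs` supports four operations.

- `clear()` makes every position a run by itself, with an empty list.
- `add(q)` puts $q$ on the list of the front run.
- `take()` deletes and returns an element of that list, or returns $\bot$ if it is empty.
- `merge(y,z,q)` unites the run ending at $y$ with the run starting at $z$, concatenates their lists, and adds $q$.

An argument $q=\bot$ adds nothing. To implement `Runs`, store at each end of a run its opposite end. Store at its left end the first and last elements of a linked list. With lazily initialized arrays [1, Exercise 2.12], every operation takes $O(1)$ steps, and the structure uses $O(N)$ words.

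```
Shared variables:
  Gen: integer, initially 0
  Chain[g], First[g], Gate[g] for g ≥ 0: initially 0, except Gate[0] = 1
  Cand[g] for g ≥ 0: process ID
  Main[0..1][0..N], Late[0..1]: pools
  Busy[0..N-1]: initially false
Shared variables accessed only by leave:
  Stage: LATE, MAIN or DONE, initially DONE
  Seen[0..N-1]: initially false;   Edge;   Runs
Static private variables: g, x, e

Procedure join() for process p:
 1  Busy[p] := true
 2  g := Gen
 3  x := Chain[g]
 4  Main[g mod 2][x].insert()
 5  e := advance(Chain[g])
 6  h := Gen
 7  if h ≠ g then
 8      Late[g mod 2].insert();  h := Gen
 9      if h ≠ g+1 then
10          Late[(g+1) mod 2].insert();  h := Gen
11  if p wins First[h] then
12      Cand[h] := p
13      if p loses Gate[h] then return true
14  return false

Procedure leave() for process p:
15  h := Gen
16  call remove() on each pool that p entered in its last join
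17  Busy[p] := false;  Seen[p] := false
18  if Stage = MAIN then
19      Runs.add(Main[g mod 2][x].pick())
20      if g = h-1 then link(e, h)
21  q := next(h);  if q ≠ ⊥ then return q
22  if g = h then Edge := e else Edge := ⊥
23  h := h+1;  Stage := LATE;  Gen := h
24  q := next(h);  if q ≠ ⊥ then return q
25  if p wins Gate[h] then return -1 else return Cand[h]

Procedure link((y,z), h):
26  Runs.merge(y, z, Main[(h-1) mod 2][z].pick())

Procedure next(h):
27  if Stage = LATE then
28      q := Late[h mod 2].pick();  if q ≠ ⊥ then return q
29      Stage := MAIN;  Runs.clear();  Runs.add(Main[(h-1) mod 2][0].pick())
30      if Edge ≠ ⊥ then link(Edge, h)
31  if Stage = MAIN then
32      q := Runs.take();  if q ≠ ⊥ then return q
33      Stage := DONE;  z := h mod N;  busy := Busy[z]
34      if busy and Seen[z] then return z
35      Seen[z] := busy
36  return ⊥
```

**Figure 1:** Generic implementation of FusedQueue.

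Lines 33–35 perform round-robin helping in the style of [14]. Their purpose is to bound memory.

#### 5.2.1 Proof of Correctness

A *request* is a `join` together with the ensuing `leave` of the same process. We use the following terms.

- The *generation* of a request is the value read at line 2.
- A request *commits* at the last read of $Gen$ in its `join`. The value read is its *stamp*.
- A request is *appointed* when it loses a gate at line 13, or at the last step of a `leave` that returns its process's ID.
- A request *retires* when it executes lines 16–17.

The *main stage* of a phase begins at line 29 and ends at line 33. Every phase $h\ge1$ has exactly one main stage, and that stage ends before the next phase begins. A position is *open* if it is 0 or the right end of a merged edge.

**Invariant 5.1.**

*(a) Appointments and leaves alternate. Distinct requests $a_1,a_2,\dots$ are appointed, each after its `join` is invoked. The leave $L_i$ of $a_i$ follows the $i$'th appointment, and the next appointment occurs no earlier than the last step of $L_i$. The `join` of $a_{i+1}$ returns `true` exactly when $i=0$ or $L_i$ returns $-1$.*

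*(b) Suppose a request of generation $g$ is appointed in phase $h$. If it is appointed through line 28, then $g\le h-2$. If it is appointed through line 32, then $g\le h-1$ and $g\equiv h-1 \pmod 2$. No process has two requests of the same generation.*

*(c) Whenever line 32 is reached in phase $h$, the merged edges are exactly those of the retired requests of generation $h-1$. For each open position $x$, one of two things holds. Either one member of $Main[(h-1)\bmod2][x]$ is on the list of $x$'s run, or the latest pick on that pool occurred in this phase and returned $\bot$. The lists contain nothing else.*

**Theorem 5.2.** *Invariant 5.1 holds in every history.*

*Proof.* We use induction on the length of the history. By the induction hypothesis, the steps of different leaves have not overlapped and each process has advanced each chain at most once. So pools and chains behave as specified.

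**Part (a).** Before the first leave, only the winner of $First[0]$ can be appointed.

Now consider $L_i$. Once it passes line 17, the requests $a_1,\dots,a_i$ have all retired. A process returned through line 28, 32 or 34 is a pool member or has its $Busy$ flag set. It is therefore executing a different request.

For $h\ge1$, only two calls can access $Gate[h]$: the leave that starts phase $h$, and the join that wins $First[h]$. Suppose that this leave is $L_i$ and that it reaches line 25. The winner of $First[h]$ reads $h$ from $Gen$, so its join was unfinished when $L_i$ began. Hence it is not among $a_1,\dots,a_i$.

If $L_i$ loses the gate, then the winner has written $Cand[h]$, is named by $L_i$, and returns `false`. If $L_i$ wins the gate, it returns $-1$. No leave can then start until the winner of $First[h]$ loses the gate and returns `true`. In no other situation does a join lose $Gate[h]$.

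**Part (b).** In phase $h$, consider a member of $Late[h\bmod2]$. It entered either at line 8, with $g<h$ and $g\equiv h \pmod 2$, or at line 10, after seeing $Gen\ge g+2$. In both cases $g\le h-2$. A member of $Main[(h-1)\bmod2][x]$ has $g\equiv h-1 \pmod 2$ and $g\le h$, hence $g\le h-1$.

It follows that a request can be appointed in the phase of its own generation only when $Stage=$ DONE. Its leave then starts a new phase. So $Gen>g$ whenever a request of generation $g$ finishes, and the next request of that process has a larger generation.

**Part (c).** By (b), a request of generation $h-1$ can retire before the main stage of phase $h$ ends in only two ways. It may start phase $h$, in which case its edge is merged at line 30. Or it may be appointed through line 32 in phase $h$, in which case it merges its edge at line 20.

Each position is opened once, and its pool is picked at that time. A process belongs to only one $Main$ pool, so it appears on the lists at most once. It cannot retire while it is listed, since all appointments during the main stage go through line 32. After it is taken from the list and retires, line 19 picks from its pool again. ∎

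**Lemma 5.3.** *Let $a$ be a request with generation $g$ and stamp $h$. The main stage of phase $h+1$ does not end before $a$ retires. If $h>g$, it does not even begin before $a$ retires.*

*Proof.* **Case A:** $h>g$. When $a$ commits, it is settled in $Late[(h+1)\bmod2]$. Indeed, if it commits at line 8 then $h=g+1$, and if it commits at line 10 then it is in both late pools. Phase $h+1$ starts after the commit. Its main stage begins only after a pick on this pool returns $\bot$, so (P2) gives the claim.

**Case B:** $h=g$. Then $a$ advanced $Chain[g]$ before phase $g+1$, creating its $i$'th edge, say. Suppose that the main stage of phase $g+1$ ends with front run $x_0,\dots,x_j$. The list of this run is empty. By Invariant 5.1(c), for each of $x_0,\dots,x_j$ a pick on the corresponding pool has returned $\bot$ in this phase.

Suppose for contradiction that $j<i$, and let $a'$ be the request that created edge $j+1$. At line 3 it read one of $x_0,\dots,x_j$. It became settled in the corresponding pool before advancing, and hence before phase $g+1$. By (P2), $a'$ has retired. Then edge $j+1$ is merged, which contradicts the definition of $j$.

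Thus $j\ge i$. Edge $i$ is merged, and so $a$ has retired. ∎

**Lemma 5.4.** *If the join of $a$ returns before the join of $a'$ is invoked, then $a'$ is not appointed before $a$ retires.*

*Proof.* Let $a$ have generation $g$ and stamp $h$. The generation $g'$ of $a'$ is at least $h$. Suppose that $a'$ is appointed in phase $k$.

**Case A:** through line 28. Then $k\ge g'+2\ge h+2$, and Lemma 5.3 applies.

**Case B:** through line 32. Then $k\ge g'+1\ge h+1$. Lemma 5.3 applies unless $k=h+1$ and $g=h$, in which case $g'=g$. Here $a$ created some edge $i$ of $Chain[g]$, and $a'$ later read a position $x_j$ with $j\ge i$. Since $a'$ was on the list of the front run, $x_j$ lies in that run. So edge $i$ is merged, and $a$ has retired.

**Case C:** through line 34. The flag $Seen[z]$ was set in phase $k-N$, and process $z$ has not retired a request since. So $a'$ had begun by then, which gives $h\le k-1$. The main stage of phase $k$ has ended, and Lemma 5.3 applies.

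**Case D:** as the winner of $First[k]$. The stamp of $a'$ is $k$, so $h\le k$. If $h=k$, then $a$ would have accessed $First[k]$ before $a'$, which is impossible. So $h\le k-1$, and we finish as in Case C. ∎

**Lemma 5.5.** *Suppose that $L_i$ starts phase $k$ and returns $-1$. Then no request other than $a_1,\dots,a_i$ commits before phase $k$.*

*Proof.* The main stage of phase $k$ ends during $L_i$. By Lemma 5.3, every request with a stamp below $k$ has retired by then. ∎

**Theorem 5.6.** *Figure 1 is a linearizable implementation of FusedQueue. A `join` makes at most three inserts and $O(1)$ other steps. A `leave` makes $O(1)$ removes, picks and other steps.*

*Proof.* The costs can be read from the code. For linearizability, take a finite history and let all pending operations finish. It suffices to linearize this extension.

Let $a_1,\dots,a_m$ be the appointed requests, and list the others as $a_{m+1},\dots,a_n$ in order of invocation. If $n>0$, then $m\ge1$, because $First[0]$ has a winner.

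If $n>m$, then $a_m$ has not invoked `leave`. Otherwise $L_m$ would have started some phase $k$ and returned $-1$. By Lemma 5.5, $a_{m+1}$ would have stamp $k$. Then $First[k]$ would have a winner, which would be appointed after $a_m$.

We now choose linearization points.

- Let $\lambda_i$ be the time at which $L_i$ writes $Gen$ if it returns $-1$, and the time of its last step otherwise. Linearize $L_i$ at $\lambda_i$.
- Let $\sigma_i$ be the invocation time of $a_i$, or $\lambda_{i-1}$ if that is later and $L_{i-1}$ returns $-1$. Linearize the join of $a_i$ just after $\max_{j\le i}\sigma_j$, breaking ties by index.

The point chosen for a join lies within that join. To see this, let $j\le i$. Request $a_j$ is invoked before the join of $a_i$ returns, by Lemma 5.4 if $j\le m$ and by our ordering otherwise. If $L_{j-1}$ returns $-1$, then $\lambda_{j-1}$ precedes the commit of $a_i$ by Lemma 5.5.

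Thus the joins occur in index order, and so do the leaves, each after its own join. If $L_i$ returns an ID, it is that of $a_{i+1}$. In this case $\sigma_1,\dots,\sigma_{i+1}$ all precede $\lambda_i$, so $a_{i+1}$ is in the queue when $L_i$ takes effect. If $L_i$ returns $-1$, then $a_{i+1}$, if it exists, joins after $\lambda_i$. By Invariant 5.1(a), all responses conform to the type. ∎

#### 5.2.2 Bounded Memory Implementation

Suppose that process $z$ executes line 1 in phase $k$. Two of the phases $k+1,\dots,k+2N$ examine $z$ at line 33. If the request is not appointed earlier, it is appointed at the second examination. After that, $Gen$ cannot change until the request retires.

So an unretired request only holds generation numbers and stamps between $Gen-2N$ and $Gen$. We may therefore store all these numbers modulo $4N$. This preserves the tests at lines 7, 9, 20 and 22, as well as residues modulo 2 and modulo $N$.

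The arrays $Chain$, $First$, $Gate$ and $Cand$ become circular, with $4N$ entries each. At line 23, before writing $Gen$, we reset entry $h$ of the first three arrays to 0. No unfinished join is using that entry.

By Invariant 5.1(b), a process has at most two requests with a given stamp, so races using F&I do not overflow. Apart from the $2N+4$ pools, the algorithm now uses $O(N)$ words.

## 6 Wait-free Implementation of a Pool Using Fetch-and-Increment

Fix $2\le D\le N$, and take a tree of degree at most $D$ and height $\lceil\log_DN\rceil$ with one leaf per process. Each node counts the processes that have entered and left its subtree, and it stores two names. Inserts write the first name. Removals maintain the second, in case the first has gone stale. Figure 2 gives the code.

```
Shared variables:
  In[v], Out[v]: initially 0;   Hint[v], Spare[v]: initially ⊥
  Live[0..N-1]: initially false

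Procedure insert() for process p:
 1  Live[p] := true
 2  for each node v from leaf p up to the root:
 3      In[v].F&I()
 4      Hint[v] := p

Procedure remove() for process p:
 5  Live[p] := false;  q := ⊥
 6  for each node v from leaf p up to the root:
 7      Out[v] := Out[v] + 1
 8      if q = ⊥ and In[v] ≠ Out[v] then
 9          q := first result other than ⊥ of probe(c), over the children c of v
10      Spare[v] := q

Procedure pick():  return probe(root)

Procedure probe(v):
11  for q in Hint[v], Spare[v]:  if q ≠ ⊥ and Live[q] then return q
12  return ⊥
```

**Figure 2:** A pool using F&I.

### 6.1 Proof of Correctness

A member has *passed* $v$ if its current insert has executed line 4 for $v$. A node is *stable* unless it lies on the path of a removal that has begun but has not yet executed line 10 for it. A process is *live* if its $Live$ flag is set. Note that $Hint[v]$ and $Spare[v]$ only name processes in the subtree of $v$.

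**Lemma 6.1.** *If $v$ is stable and some member has passed $v$, then $Hint[v]$ or $Spare[v]$ names a live process. Moreover, line 9 always finds a process.*

*Proof.* We use induction on time. First, a probe of $v$ succeeds if one of the two registers names a live process when the probe starts. This is because during a probe no flag is cleared, $Spare[v]$ does not change, and $Hint[v]$ can only be overwritten with a live name.

At line 8, $In[v]-Out[v]$ is the number of members that have executed line 3 for $v$, and this number is less than $2^w$. If it is nonzero, then $v$ is not a leaf, and one of these members has passed a child $c$ of $v$. This child is stable, so its probe succeeds by induction.

Now let $v$ be stable, and let member $z$ have passed it. If the last writer of $Hint[v]$ has not begun a removal since that write, then it is live.

Otherwise, consider the latest removal whose path contains $v$. It began after $z$ passed $v$. So either it already had $q\ne\bot$ on reaching $v$, or it found $In[v]\ne Out[v]$ and executed line 9. In both cases it stored in $Spare[v]$ a live process from the subtree of $v$. That process is still live, since its own removal would be a later one through $v$. ∎

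**Theorem 6.2.** *Figure 2 implements a pool. An insert costs $O(\lceil\log_DN\rceil)$ steps, a removal costs $O(D+\log_DN)$, and a pick costs $O(1)$.*

*Proof.* A probe returns only live processes, which gives (P1). A settled member has passed the root, and the root is stable during a pick, which gives (P2). By Lemma 6.1, each removal executes line 9 at most once. ∎

Taking $D=\Theta(\log N/\log\log N)$ and applying Theorem 5.6 proves the upper bound in Theorem 1.1(b).

### 6.2 Using Fetch-and-Add

Let $\ell=\lceil\log_2(N+1)\rceil$. If $w<\ell^2$, then the preceding bound is already $O(\log N/\log w)$.

Otherwise we use a tree of packed words, in the spirit of [2], with degree $D=\min(N,\lfloor w/\ell\rfloor)$. Each internal node is one word, with an $\ell$-bit counter for each child. An insert adds 1 to the counters on its path, from the bottom up, and a removal subtracts 1 from them. A pick returns $\bot$ if the root is zero. Otherwise it follows nonzero counters down to a leaf.

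No removal is in progress during a pick. So a nonzero counter always leads to a nonzero child, or to the leaf of a member. A settled member makes the root nonzero. Hence (P1) and (P2) hold.

Since $\lfloor w/\ell\rfloor\ge\lfloor\sqrt w\rfloor$, every procedure costs $O(\lceil\log N/\log w\rceil)$ steps. This proves the upper bound in Theorem 1.1(c).

## 7 Wait-free Implementation of a Pool Using Fetch-and-Store

With F&S, the step that takes a place in line can also publish the caller's name. The members form a stack, and each member knows the node beneath it. A removal splices the caller out and takes that node for later use. Figure 3 gives the code.

```
Shared variables:
  Top: node in 0..N, initially N
  Name[0..N]: process ID or ⊥, initially ⊥
  End[0..N-1]: node
Static private variables: node (initially p for process p), prev

Procedure insert() for process p:
 1  Name[node] := p;  End[p] := node
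 2  prev := Top.F&S(node)

Procedure remove() for process p:
 3  q := Name[prev];  e := End[p]
 4  Name[e] := q
 5  if q ≠ ⊥ then End[q] := e
 6  node := prev

Procedure pick():
 7  return Name[Top]
```

**Figure 3:** A pool using F&S.

### 7.1 Proof of Correctness

Let $p_1,\dots,p_k$ be the processes that have executed line 2 and have not since removed themselves, listed in the order of those steps. Put $p_0=\bot$. Let $e_i$ be the value of $prev$ at $p_{i+1}$ for $i<k$, and let $e_k=Top$.

**Lemma 7.1.** *Whenever no removal is in progress, the following hold.*

*(a) The nodes $e_0,\dots,e_k$ and the values of $node$ at the unlisted processes are all distinct.*

*(b) $Name[e_i]=p_i$ for $0\le i\le k$, and $End[p_i]=e_i$ for $1\le i\le k$.*

*Proof.* Both statements hold initially. Line 1 writes only entries belonging to an unlisted process. Line 2 leaves $e_0,\dots,e_k$ unchanged, and appends the caller and its node with the entries prepared at line 1.

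A removal by $p_i$ reads $q=p_{i-1}$ and $e=e_i$. It deletes $p_i$ and $e_{i-1}$ from the two sequences, pairs $e_i$ with $p_{i-1}$, and gives $e_{i-1}$ to the caller. Concurrent inserts only append to the sequences, and they touch none of the entries that the removal uses. ∎

**Theorem 7.2.** *Figure 3 implements a pool with $O(1)$ steps per call.*

*Proof.* A pick reads $Top=e_k$. No insert changes $Name[e_k]$ before the pick reads it. So the pick returns $p_k$, which is a member unless $k=0$. If $k=0$, then no process is settled. ∎

### 7.2 Space Complexity

In Figure 1, a process belongs to at most one $Main$ pool at a time. All these pools can therefore share the arrays $Name$ and $End$ and the private variables. Each pool needs only its own $Top$ and one initial node. The proof of Lemma 7.1 is unchanged, with distinctness asserted across all the pools.

The two late pools take another $O(N)$ words. Together with Theorem 5.6 and Section 5.2.2, this proves Theorem 1.1(a).

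## 8 Lower Bound for Commuting Primitives

Throughout this section, words support read, write, CAS and $b$ commuting primitives. We put $s=w+2$. If F&I is the only commuting primitive, we instead put $s=1$ and allow unbounded words.

The argument does not use the order of service, so we state it for a weaker problem. Consider any pair of procedures `join` and `leave`. An execution is *orderly* if it satisfies three conditions.

- Process 0 begins by completing a join alone, and every process joins at most once.
- The first leave is invoked by process 0.
- Every later leave is invoked after the previous leave has returned, by the process that it named, and after that process's own join has returned.

The procedures form a *hand-off protocol* if every orderly execution has the following property.

> **(H)** If a leave is invoked when some other process has completed its join and has not invoked leave, then it returns a process that has invoked join but not leave.

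Every linearizable FusedQueue is a hand-off protocol.

**Theorem 8.1.** *Suppose that a hand-off protocol takes at most $u\ge1$ steps per join and at most $v\ge1$ steps per leave. Let $t=u+v$. Then*
$$N-1\le(v+1)\bigl(54000\,(b+3)\,s^4t^3\bigr)^u .$$

We pad the protocol with dummy reads so that every join takes exactly $u$ steps and every leave takes at least one. Invocations immediately precede first steps, and responses immediately follow last steps. Fix
$$\Delta=9st,\qquad m=5st,\qquad r=18st^2,\qquad d=25mrs^2=2250s^4t^3 .$$

### 8.1 Hiding a Step

A *slot* consists of a process called its *lead*, $r$ *companion sets* and $r$ *substitute sets*. A *filling* of the slot is one of two things:

- a step of the lead, followed by one step of each process in one companion set; or
- one step of each process in one substitute set.

Within a set, processes move in order of ID. Sets may be empty.

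**Lemma 8.2.** *Let $X$ be a set of $d$ processes poised to apply operations of one commuting primitive to the same word. There are a set $C\subseteq X$ and $m$ slots over $X$ with the following properties.*

*(a) The set $C$ and all sets of the slots have size at most $s$. They are pairwise disjoint and contain no lead. The leads are distinct.*

*(b) Let the processes of $C$ take their steps, and then fill the slots in order. The value of the word before each slot, and its final value, do not depend on the fillings.*

*Proof.* For F&I, let $C$ and the companion sets be empty, and let the substitute sets be distinct singletons.

Otherwise $s=w+2$. The value obtained by applying the operations of a subset of $X$ does not depend on their order. So some family $\mathcal F$, containing at least a $2^{-w}$ fraction of the $s$-subsets of $X$, yields one common value.

For $|T|\le s$, let $\delta(T)$ be the fraction of the $s$-subsets containing $T$ that belong to $\mathcal F$. Choose $C$ to maximize $\delta(C)2^{-|C|}$. Comparison with the empty set gives $|C|\le w=s-2$. By maximality, for distinct $p,z\notin C$,
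$$\delta(C\cup\{p\})\le2\delta(C),\qquad \delta(C\cup\{p,z\})\le4\delta(C).$$

The average of $\delta(C\cup\{p\})$ over $p\notin C$ is $\delta(C)$. Hence at least a third of these $p$ satisfy $\delta(C\cup\{p\})\ge\delta(C)/2$. Choose $m$ of them as leads.

Let $T$ be $C$, or $C$ together with one lead. Then $\delta(T\cup\{z\})\le8\delta(T)$ for all $z\notin T$. A uniformly random member of $\mathcal F$ that contains $T$ therefore contains $z$ with probability
$$\frac{\delta(T\cup\{z\})}{\delta(T)}\cdot\frac{s-|T|}{d-|T|}\le\frac{8s}{d}.$$
So for any fewer than $d/(8s)$ processes outside $T$, some member of $\mathcal F$ contains $T$ and avoids them all.

Now choose the $2mr$ sets greedily, each in the form $F\setminus T$ with $T\subseteq F\in\mathcal F$. For a substitute set take $T=C$. For a companion set of lead $p$ take $T=C\cup\{p\}$. Each choice must avoid the earlier sets and the leads outside $T$. These number at most $2mrs+m\le3mrs<d/(8s)$, so the choice is possible. This proves (a).

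The union of $C$ with any one filling belongs to $\mathcal F$. So all fillings have the same effect when executed immediately after $C$. By commutativity, any filling can be moved to that position without changing the resulting value. We can thus replace the fillings one at a time, in any prefix of the slots, which proves (b). ∎

### 8.2 Plans

The adversary maintains many executions at once. A *plan* labels each process *visible*, *hidden* or *erased*, and gives a sequence of items. Each item is either a step of a specified process or a slot. A set in a slot is *intact* if all its members are hidden.

A *realization* of a plan makes two kinds of choice.

1. It chooses the *present* processes. These include all visible processes and no erased one.
2. For each slot, it chooses an intact set of present processes. This is a companion set if the lead is present, and a substitute set otherwise.

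Its execution consists of the steps of the present processes and the resulting fillings. We maintain the following conditions.

**Invariant 8.3.**

*(a) Each step item, and each step of a lead, has the same operation and response in all realizations in which it occurs. Each slot finds the same value in its word in all realizations.*

*(b) Each word is either clean or has a designated hidden owner. A clean word has the same final value in all realizations. The final value of an owned word depends only on whether its owner is present.*

*(c) Each process belongs to at most one set. A hidden process that belongs to a set occurs in no later item. Only visible processes invoke leave, and every realization is orderly.*

The adversary has three ways to restrict a plan.

- It can *erase* a hidden process.
- It can *reveal* a hidden process, making it visible.
- It can *close* a slot. If the lead is erased, it chooses an intact substitute set. Otherwise it chooses an intact companion set, and reveals the lead if the lead is hidden. It then reveals the members of the chosen set, and replaces the slot by the steps of that filling.

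These moves only shrink the set of executions, and they preserve Invariant 8.3. In particular, the steps of a closed slot have fixed responses, because the slot starts from a fixed value. A word whose owner ceases to be hidden becomes clean.

A set *breaks* when it ceases to be intact. An erasure breaks at most one set. Closing a slot breaks at most one set of another slot, namely the set containing its lead. We will directly reveal only processes that belong to no set.

The construction has $u$ rounds, and follows this rule:

> As soon as a slot has suffered $\Delta$ breaks in the current round, close it.

Closings may trigger one another, but only one at a time. A slot suffers at most $u\Delta$ breaks in all the rounds, and $r-u\Delta-v\ge2$. So every slot keeps two intact sets of each kind, even after $v$ further erasures. This gives the following property.

> **(R)** There is a realization in which all hidden processes are present. For each hidden $q$, there is also one in which all hidden processes except $q$ are present.

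**Running visible processes.** To append a step of a visible process, first erase the owner of the word that it accesses, if there is one. The word is then clean, and it remains clean after the step.

**Draining.** The *head* is the visible process entitled to leave next, initially process 0. To *drain* the plan, repeat the following.

1. Run visible processes until all have completed their joins.
2. If only one visible process has not invoked leave, stop.
3. Otherwise, run the head's leave.

That leave has the same response in all realizations. By (H), it names a process that has invoked join in each of them. By (R), this process is visible, and it becomes the head. Draining terminates, because each process takes at most $t$ steps.

### 8.3 Proof of Theorem 8.1

After round $i$ the plan will be drained, and it will have $n_i$ *active* processes. These are hidden, belong to no set, and have taken $i$ steps. Initially process 0 is visible and has completed its join, while all the others are active. Thus $n_0=N-1$.

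We show that
$$n_i\ge\frac{n_{i-1}}{24(b+3)d}.\tag{1}$$

By Invariant 8.3(a), each active process is poised to apply a definite operation to a definite word. Select the $n\ge n_{i-1}/(b+3)$ of them that use the most common primitive. Call a word *crowded* if at least $2d$ selected processes are poised to access it.

In each of two cases, we erase $E_0$ processes, directly reveal $R_0$ processes, and give a step to certain *candidates*.

**Case A:** at least $n/2$ selected processes are poised at uncrowded words. Choose one process for each such word, obtaining at least $n/(4d)$ processes. Draw an arc from each to the owner of its word, if that owner is another chosen process.

Out-degrees are at most one, so this graph is 3-colourable. It has an independent set $I$ with $|I|\ge n/(12d)$, and these are the candidates.

For each $p\in I$, erase the owner of its word, unless the word is clean or the owner is $p$. Then append a step of each candidate that is still hidden, and make that candidate the owner of the word. Invariant 8.3 is preserved. Here $E_0\le|I|$ and $R_0=0$.

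**Case B:** at least $n/2$ selected processes are poised at crowded words. Divide them into groups of $2d$ processes poised at a common word, discarding remainders. This gives $G\ge n/(8d)$ groups. Erase the owners of the crowded words, so that $E_0\le G$.

These erasures cause at most $E_0/(\Delta-1)\le G$ closings. Each closing reveals at most one selected process, its lead. So at most $2G$ selected processes cease to be hidden, and we can choose $G'=\lceil G/2\rceil$ groups that still have $d$ hidden members.

Treat these groups one after another. Let $y$ be the value of the group's word, which is clean. We obtain $m$ candidates from each group as follows.

- **Read.** Let $m$ members take their steps.
- **Write.** Let $m$ members take their steps. Then reveal another member and let it write.
- **CAS.** If $m$ members would leave $y$ unchanged, let them take their steps. Otherwise at least $m+1$ members expect $y$ and would change it. Reveal one and let it succeed, and then let $m$ others fail.
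- **A commuting primitive.** Apply Lemma 8.2. Reveal $C$ and append its steps, then append the $m$ slots. Their leads are the candidates.

In every case the candidates' responses are fixed, the word remains clean, and Invariant 8.3 is preserved. There are $mG'$ candidates, with $E_0\le2G'$ and $R_0\le sG'$.

**Finishing the round.** Drain the plan. The candidates that remain hidden are the new active processes. It remains to count them.

Let $c$ be the number of closings in the round, and let $E_1$ be the number of erasures during the drain. At most $R_0+2sc$ processes are revealed in the round. The drain completes their joins and executes equally many leaves, so
$$E_1\le t(R_0+2sc).$$
Every closing is charged to $\Delta$ breaks in this round, so
$$\Delta c\le E_0+E_1+c.$$
Together these give $(7st-1)c\le E_0+tR_0$.

The first $E_0$ erasures hit no candidate. Each later erasure, and each closing, removes at most one. Since $7st-1\ge2(2st+1)$, the number of candidates lost is at most
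$$E_1+c\le tR_0+(2st+1)c\le tR_0+\tfrac12(E_0+tR_0).$$

In Case A this is at most $|I|/2$. In Case B it is at most $\frac32stG'+G'\le mG'/2$. So at least half the candidates survive. In both cases they number at least $n/(24d)$, which proves (1).

**The last leave.** After round $u$, every active process has completed its join in each realization in which it is present. Suppose for contradiction that $n_u\ge v+2$.

Run the head's leave, erasing owners as before but closing no slots. At most $v$ processes are erased, so (R) still holds and two active processes remain hidden. The leave returns the same value $q$ in all realizations.

By (R), there is a realization that contains an active process, and from which $q$ is absent unless $q$ is visible. Applied to this realization, (H) shows that $q$ is a visible process that has not invoked leave. No such process exists.

Hence $n_u\le v+1$. Combining this with (1) and $24d=54000s^4t^3$ proves the theorem. ∎

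### 8.4 Consequences

For fixed $b$, Theorem 8.1 gives
$$u=\Omega\bigl(\log N/\log(st)\bigr).$$

With $s=1$, this forces $t=\Omega(\log N/\log\log N)$. With $s=w+2$, either $t\ge\log_2N$, or $t<w$ and hence $t=\Omega(\log N/\log w)$. This completes the proof of Theorem 1.1.

**Corollary 8.4.** *Let $\log_2N\le D\le N$. Among deterministic FusedQueue implementations from registers, F&I and CAS whose `leave` takes $O(D)$ steps, the optimal cost of `join` is $\Theta(\log N/\log D)$.*

*Proof.* Theorems 5.6 and 6.2 give the upper bound. For the lower bound, either $u\ge D\ge\log_2N$, or $t=O(D)$ and Theorem 8.1 applies. ∎

**Corollary 8.5.** *Any deterministic wait-free implementation of FusedQueue from registers, CAS and atomic MutexQueues, used according to their etiquette, takes $\Omega(\log N/\log\log N)$ steps in the worst case.*

*Proof.* Replace each MutexQueue by its linearizable $O(1)$-step implementation from F&I and registers [13, Section 6], and apply Theorem 1.1(b). ∎

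**Corollary 8.6.** *Consider a deterministic wait-free linearizable implementation of an $N$-process F&S object with $N+1$ values.*

*(a) From registers, CAS and F&I on words of any size, it takes $\Omega(\log N/\log\log N)$ steps in the worst case.*

*(b) From registers, CAS and a fixed number of commuting primitives on words of $w\ge\log_2N+4$ bits, it takes $\Omega(\log N/\log w)$ steps in the worst case.*

*Both bounds hold even if the object has no read operation and each process accesses it at most twice.*

*Proof.* Use the implementation for $Top$ in Figure 3. Let `join` call `insert`. Let `leave` call `remove`, `insert` and `remove`, and return the value $q$ read in the last of these calls.

By Lemma 7.1, $q$ is the caller's predecessor in the list of members. Such a predecessor exists if another process was settled when the leave began. It has invoked join, and in an orderly execution it has not invoked leave.

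This is therefore a hand-off protocol in which each procedure makes one F&S call and $O(1)$ other steps. Theorem 8.1 gives the bounds. ∎

## 9 Conclusion

The invisible successors of the MutexQueue can be eliminated at constant cost using fetch-and-store, while they are essential to any deterministic constant-step wait-free implementation from fetch-and-increment. The generic algorithm shows where the difference lies. Either primitive maintains the order of arrivals with constant overhead. The expensive task is to name even one waiting process, and fetch-and-store can publish a name in the same step that claims a place.

Our lower bounds count steps and concern deterministic algorithms. We have not shown that they hold for the RMR complexity of wait-free implementations, or for randomized ones.
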